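\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\jx}{\mathsf{x}}
\newcommand{\jw}{\mathsf{w}}
\newcommand{\jg}{\mathsf{g}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\operatorname*{argmin}}
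\allowdisplaybreaks

\begin{document}

\title{\bfseries A proximal step on the concave part can destroy convergence in DC programming with a convex semialgebraic objective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The backward-Douglas--Rachford algorithm (BDR) minimizes $f+h-g$ and treats the convex function $g$ by a proximal step on its conjugate. Its iterates are known to converge for coercive problems and small step sizes, provided that a primal-dual Lyapunov function has the Kurdyka--{\L}ojasiewicz (KL) property. We show that this hypothesis cannot be moved to the objective. For every choice of parameters with a positive dual proximal weight, the function $\frac18\max\{X^2+2Y^2-1,0\}^2$ on the plane is a difference of two convex $C^{1,1/2}$ functions for which the iterates accumulate on a whole ellipse. This happens for an open set of initial points and parameters, whereas the unrelaxed method without the dual proximal term converges on the same data from every initial point. We also find the exact regularity that prevents the failure. For $\alpha,\theta\in(0,1)$, a coercive objective with KL exponent $\theta$ and a function $g$ of class $C^{1,\alpha}$ guarantee convergence at the admissible step sizes if and only if $\theta<\alpha$. In that case the Lyapunov function has KL exponent $\max\{\theta/\alpha,1/(1+\alpha)\}$, and neither this exponent nor the resulting rate for the primal-dual iterates can be improved. The counterexamples also apply to the double-proximal algorithm of Banert and Bo\c{t}.
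\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 90C26, 49M27, 65K05.

\section{Introduction}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the standard inner product and norm of $\R^d$, and $t_+=\max\{t,0\}$ for $t\in\R$. A function is of class $C^{1,\alpha}$ if it is differentiable and its gradient is $\alpha$-H\"older continuous on bounded sets.

Our subject is the generalized difference-of-convex (DC) program
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \bF(x):=f(x)+h(x)-g(x), \tag{P}
\end{equation}
in which $f$ has a Lipschitz continuous gradient, $h$ is proper and lower semicontinuous, and $g$ is finite and convex.

Most methods for \eqref{eq:P} linearize $g$ at the current point. Convergence of their whole sequence of iterates is usually derived from the Kurdyka--{\L}ojasiewicz (KL) property \cite{AB09,ABS13}, and the available results are of two kinds. Results of the first kind impose this property on the objective, or on the objective plus a quadratic term, and require in addition that one DC component has a locally Lipschitz gradient; see \cite{LHP18,Niu22,WCP18}. Results of the second kind need no such smoothness, but impose the KL property on a primal-dual function containing the conjugate $g^*$. This route was taken by Banert and Bo\c{t} \cite{BB19}, whose \emph{double-proximal algorithm} replaces the linearization of $g$ by a proximal step on $g^*$, and by Liu, Pong, and Takeda \cite{LPT19} for a subgradient-based method. The latter work also shows that, for a smooth concave part, the KL exponent $1/2$ passes from the primal potential to the primal-dual one.

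Pham, Dao, Amjady, and Shah \cite{PDAS} combined the proximal step on $g^*$ with Douglas--Rachford splitting. For the resulting \emph{backward-Douglas--Rachford algorithm} (BDR), they proved full sequential convergence and rates when a primal-dual Lyapunov function $\cF$ is a KL function. They close their analysis with the remark that this hypothesis holds whenever the objective is semialgebraic. The hypothesis does hold when each of $f$, $g$, and $h$ is semialgebraic, as in their applications. Read as a statement about $\bF$ alone, the remark would give much more: convergence for every decomposition of a semialgebraic objective, with no smoothness of $g$. There is a reason to expect this at least for convex $\bF$. If $f=0$ and $g$ is differentiable, then the unrelaxed method without the dual proximal term is a Bregman proximal point method for $\bF$, whose convergence requires no KL property \cite{CZ92,CT93}.

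Counterexamples to the convergence of descent methods commonly use a smooth objective that is not a KL function, as in the spirals of \cite{AMA05}. Bolte and Pauwels \cite{BP22} gave many convex counterexamples. The closest to ours in spirit is a nonconvergent mirror descent sequence, produced by a Legendre kernel whose gradient blows up on the boundary of the feasible set. For nonconvex Douglas--Rachford splitting, Themelis and Patrinos \cite{TP20} proved that their step size bounds are tight. The failure studied here has a different cause: it occurs at admissible step sizes, with finite convex differentiable data and a convex semialgebraic objective. We are not aware of an earlier example of this type for the methods of \cite{BB19,PDAS}.

In this work, we determine how far the convergence theorem of \cite{PDAS} can be extended to assumptions on the objective. Suppose that $\bF$ is coercive with KL exponent $\theta\in(0,1)$, that $g$ is of class $C^{1,\alpha}$ with $\alpha\in(0,1)$, that the step size is admissible in the sense of \cite{PDAS}, and that the dual proximal weight $\tau$ is positive. Put
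\begin{equation}\label{eq:omega}
\omega:=\max\left\{\frac{\theta}{\alpha},\frac{1}{1+\alpha}\right\}.
\end{equation}
\begin{enumerate}
\item If $\theta\geq\alpha$, the BDR can fail to converge (Theorem~\ref{t:main}). The example is planar, $f=0$, and $\bF$, $g$, $h$ are convex. The objective is explicit, and it is semialgebraic for rational $\theta$. The decomposition is built for a given choice of parameters, and the failure persists on an open set of parameters and initial points. On the same data, the unrelaxed method with $\tau=0$ always converges (Remark~\ref{r:consequences}).
\item If $\theta<\alpha$, then $\cF$ has KL exponent $\omega$. The iterates converge at the rate $O(n^{-(1-\omega)/(2\omega-1)})$, and the objective values exceed their limit by at most $O(n^{-1/(2\omega-1)})$ (Theorem~\ref{t:positive}).
\item For every $\theta<\alpha$, the exponent $\omega$ and the rate for the primal-dual iterates are optimal. The bound for the objective values is attained as well when $\alpha/(1+\alpha)<\theta<\alpha$ (Theorem~\ref{t:main} and Proposition~\ref{p:small}).
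\end{enumerate}
The main contribution is the construction behind (i) and (iii). The dual proximal step evaluates $\nabla g$ at a point that lags behind the primal iterate. We place a narrow crease of $g$ between the two points and let it spiral around the solution set. The iterates then slide along the crease without ever crossing it. As in other constructive approaches to worst cases \cite{GDT23,THG17}, we prescribe the trajectory first and obtain the function by convex interpolation.

Section~\ref{s:prelim} collects the definitions and an interpolation result. Section~\ref{s:analysis} recalls the algorithm and proves the upper bounds. The counterexamples and lower bounds are constructed in Section~\ref{s:examples}, and Section~\ref{s:conclusion} concludes.

\section{Preliminaries}\label{s:prelim}

Let $\phi\colon\R^d\to(-\infty,+\infty]$ be proper and lower semicontinuous. We denote its limiting subdifferential \cite{RW98} by $\partial\phi$ and its Fenchel conjugate by $\phi^*$. For $\gamma>0$, $\prox_{\gamma\phi}(x)$ is the set of minimizers of $\phi+\frac{1}{2\gamma}\|\cdot-x\|^2$. If $\phi$ is convex, then $w\in\partial\phi(x)$ is equivalent to $x\in\partial\phi^*(w)$, and also to $\phi(x)+\phi^*(w)=\langle w,x\rangle$. If $\phi$ is differentiable, we write
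\[
D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle.
\]
The notation $A\lesssim B$ means that $A\leq CB$ for a positive constant $C$, and $A\asymp B$ means that $A\lesssim B\lesssim A$.

We say that $\phi$ \emph{has KL exponent} $\theta\in(0,1)$ if, for each $\bar x\in\dom\partial\phi$, there exist $C,\eta>0$ such that
\[
(\phi(x)-\phi(\bar x))^{\theta}\leq C\dist(0,\partial\phi(x))
\quad\text{whenever } \|x-\bar x\|<\eta \text{ and } \phi(\bar x)<\phi(x)<\phi(\bar x)+\eta .
\]
Such a function also has every larger exponent in $(0,1)$. The condition is automatic at points with $0\notin\partial\phi(\bar x)$; see \cite[Lemma~2.1]{LP18}. For the general notion of a \emph{KL function}, which includes all proper lower semicontinuous semialgebraic functions, we refer to \cite{ABS13}.

A \emph{jet} is a triple $J=(\jx,\jw,\jg)\in\R^d\times\R^d\times\R$, consisting of a point, a slope, and a value. The \emph{gap} between two jets is
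\[
E(J,J')=\jg-\jg'-\langle\jw',\jx-\jx'\rangle .
\]
Direct expansion gives the three-point identity
\begin{equation}\label{eq:three}
E(J,J'')=E(J,J')+E(J',J'')+\langle\jw'-\jw'',\jx-\jx'\rangle .
\end{equation}

The next result is a variant of the convex extension theorem of Azagra and Mudarra \cite{AM17}. We assume extra room in the interpolation inequalities, and use it to obtain two local properties that will make our examples stable.

\begin{proposition}[Convex interpolation]\label{p:interp}
Let $\alpha\in(0,1)$ and $q=1+1/\alpha$. Let $J_i=(\jx_i,\jw_i,\jg_i)$, $i\in\mathcal I$, be a nonempty bounded family of jets, with weights $\delta_i\in(0,1]$ and labels $\chi_i\in\{0,1\}$. Put $\delta_{ij}=\max\{\delta_i,\delta_j\}$, and suppose that there is $\kappa>0$ such that, for all $i\neq j$,
\begin{equation}\label{eq:interp}
E(J_i,J_j)\geq\kappa\Big(\|\jw_i-\jw_j\|^q+\delta_{ij}\big(\delta_{ij}+\|\jx_i-\jx_j\|+\|\jw_i-\jw_j\|\big)\Big).
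\end{equation}
Then there exist $\lambda\in(0,1]$ and a convex function $g\colon\R^d\to\R$ with globally $\alpha$-H\"older continuous gradient such that $g(\jx_i)=\jg_i$ and $\nabla g(\jx_i)=\jw_i$ for all $i$, and the following hold:
\begin{enumerate}
\item\label{p:flat} If $\chi_i=1$, then $\nabla g(x)=\jw_i$ whenever $\|x-\jx_i\|\leq\lambda\delta_i$.
\item\label{p:sharp} If $\chi_i=0$, then $D_g(x,\jx_i)\geq\lambda\delta_i\big(\|x-\jx_i\|-\delta_i^{1/\alpha}\big)$ for all $x\in\R^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Set $\lambda=\min\{1,2^{-q}\kappa\}$ and
\[
\psi_i(w)=\langle\jx_i,w\rangle-\jg_i+\lambda\|w-\jw_i\|^q+\lambda\chi_i\delta_i\|w-\jw_i\|,\qquad
\psi=\sup_{i\in\mathcal I}\psi_i,\qquad g=\psi^*.
\]
The function $\psi$ is finite, convex, and superlinear. Hence $g$ is finite and convex, and $g^*=\psi$. Since $q>2$, Clarkson's inequality gives
\[
\psi\Big(\frac{w+w'}{2}\Big)\leq\frac{\psi(w)+\psi(w')}{2}-\lambda2^{-q}\|w-w'\|^q ,
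\]
first for each $\psi_i$ and then for the supremum. Let $x\in\partial\psi(w)$ and $x'\in\partial\psi(w')$. Bounding the left-hand side from below by the average of the two subgradient inequalities, we obtain $\langle x-x',w-w'\rangle\geq\lambda2^{2-q}\|w-w'\|^q$. Thus $\partial g$ is single-valued and $\alpha$-H\"older continuous.

Now let $i\neq j$ and $\|w-\jw_j\|\leq\lambda\delta_j$. Then
\[
\psi_j(w)-\psi_i(w)\geq E(J_i,J_j)-\lambda\delta_j\|\jx_i-\jx_j\|-\lambda(\|\jw_i-\jw_j\|+\delta_j)^q-\lambda\delta_i(\|\jw_i-\jw_j\|+\delta_j).
\]
The right-hand side is nonnegative by \eqref{eq:interp}, the choice of $\lambda$, and the inequality $(t+\delta_j)^q\leq2^{q-1}(t^q+\delta_j^2)$ for $t\geq0$. Therefore $\psi=\psi_j$ on the closed ball with center $\jw_j$ and radius $\lambda\delta_j$. In particular, $\partial\psi(\jw_j)$ is the closed ball with center $\jx_j$ and radius $\lambda\chi_j\delta_j$. This proves the interpolation conditions and \ref{p:flat}.

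If $\chi_j=0$ and $\|\zeta\|\leq\lambda\delta_j$, then
\[
g(x)\geq\langle\jw_j+\zeta,x\rangle-\psi_j(\jw_j+\zeta)=\jg_j+\langle\jw_j+\zeta,x-\jx_j\rangle-\lambda\|\zeta\|^q .
\]
Taking $\zeta$ of norm $\lambda\delta_j$ in the direction of $x-\jx_j$ gives \ref{p:sharp}.
\end{proof}

\section{The algorithm and convergence analysis}\label{s:analysis}

We work in the setting of \cite{PDAS}.

\begin{assumption}[Standing assumptions]\label{a:standing}
~
\begin{enumerate}
\item $f\colon\R^d\to\R$ has an $\ell$-Lipschitz continuous gradient, and $f+\frac{\rho}{2}\|\cdot\|^2$ is convex, where $\rho\geq0$.
\item $g\colon\R^d\to\R$ is convex, $h$ is proper and lower semicontinuous, and $\bF$ is coercive.
\item $\tau\geq0$, $\nu\in(0,2)$, and $0<\gamma<\big(\sqrt{\nu^2\rho^2+8(2-\nu)\ell^2}-\nu\rho\big)/(4\ell^2)$. Every $\gamma>0$ is allowed if $\ell=0$.
\end{enumerate}
\end{assumption}

\begin{algorithm}[{BDR \cite[Algorithm~3.2]{PDAS}}]\label{algo}
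Starting from $y_0,z_0,w_0\in\R^d$, compute for $n=0,1,\dots$
\begin{align*}
x_{n+1}&\in\prox_{\gamma f}(y_n),\\
w_{n+1}&\in\argmin_{w\in\R^d}\Big(g^*(w)-\langle w,z_n\rangle+\frac{\tau}{2}\|w-w_n\|^2\Big),\\
z_{n+1}&\in\prox_{\gamma h}(2x_{n+1}-y_n+\gamma w_{n+1}),\\
y_{n+1}&=y_n+\nu(z_{n+1}-x_{n+1}).
\end{align*}
\end{algorithm}

\begin{remark}\label{r:algo}
Two special cases will be used below.
\begin{enumerate}
\item If $g$ is differentiable, then the $w$-update is equivalent to
\begin{equation}\label{eq:wstep}
w_{n+1}=\nabla g\big(z_n-\tau(w_{n+1}-w_n)\big),
\end{equation}
and this equation has exactly one solution $w_{n+1}$.
\item If $f=0$, then $x_{n+1}=y_n$. If also $\nu=1$, then $y_n=z_n$ for $n\geq1$. For $\tau>0$ the scheme is then the double-proximal algorithm of \cite{BB19}, with no smooth term, the identity as linear operator, and step sizes $\gamma$ and $1/\tau$.
\end{enumerate}
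\end{remark}

We write $V_n=(x_n,y_n,z_n,w_n)$. The Lyapunov function of \cite{PDAS} is
\[
\cF(x,y,z,w)=f(x)+h(z)+g^*(w)-\langle w,z\rangle+\frac{1}{2\gamma}\|x-y\|^2-\frac{1}{2\gamma}\|y-z\|^2+\frac{1-\nu}{\gamma}\|x-z\|^2 .
\]
The following facts are established in \cite[Lemma~3.4, Theorems~3.5 and~3.6, and their proofs]{PDAS}.

\begin{proposition}\label{p:known}
Under Assumption~\ref{a:standing}, every sequence generated by Algorithm~\ref{algo} has the following properties:
\begin{enumerate}
\item\label{k:sub} $(V_n)$ is bounded, $z_{n+1}-z_n\to0$, $\bF(z_n)\leq\cF(V_n)$, and $(\cF(V_n))_{n\geq1}$ is nonincreasing with a finite limit $F_\infty$. Each cluster point $\bar z$ of $(z_n)$ satisfies $\bF(\bar z)=F_\infty$ and is critical, that is, $0\in\nabla f(\bar z)+\partial h(\bar z)-\partial g(\bar z)$.
\item\label{k:error} If $\tau>0$, then, with $\varphi_n:=\cF(V_n)-F_\infty$, we have for $n\geq2$
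\[
\dist(0,\partial\cF(V_n))^2+\|z_n-z_{n-1}\|^2\lesssim\varphi_{n-1}-\varphi_{n+1}.
\]
\item\label{k:full} If $\tau>0$ and $\cF$ is a KL function, then $\sum_n\|V_{n+1}-V_n\|<+\infty$, so $(V_n)$ has a limit $V^*$. If moreover $\cF$ has KL exponent $\omega\in(\frac12,1)$, then $\|V_n-V^*\|=O(n^{-\frac{1-\omega}{2\omega-1}})$.
\end{enumerate}
\end{proposition}

We first compare $\cF$ with $\bF$ at nearly critical points.

\begin{lemma}\label{l:compare}
Suppose that Assumption~\ref{a:standing} holds and that $g$ is of class $C^{1,\alpha}$ with $\alpha\in(0,1)$. For each bounded set $B\subseteq\R^d$ there is $C>0$ such that, whenever $V=(x,y,z,w)$ satisfies $z\in B$ and $\sigma:=\dist(0,\partial\cF(V))\leq1$,
\[
|\cF(V)-\bF(z)|\leq C\sigma^{1+\alpha}\qquad\text{and}\qquad\dist(0,\partial\bF(z))\leq C\sigma^{\alpha}.
\]
\end{lemma}

\begin{proof}
Put $e=z-x$ and $\zeta=(y-x)/\gamma$. Then
\[
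\cF(V)=f(x)+h(z)+g^*(w)-\langle w,z\rangle+\langle\zeta,e\rangle+\frac{1-2\nu}{2\gamma}\|e\|^2 .
\]
By \cite[Exercise~8.8 and Proposition~10.5]{RW98}, an element of $\partial\cF(V)$ of norm $\sigma$ has the form
\[
\Big(\nabla f(x)-\zeta-\frac{2-2\nu}{\gamma}e,\ \ \frac{e}{\gamma},\ \ v-w+\zeta+\frac{1-2\nu}{\gamma}e,\ \ u-z\Big)
\]
with $v\in\partial h(z)$ and $u\in\partial g^*(w)$. Hence $w=\nabla g(u)$, and the vectors $e$, $\nabla f(x)-\zeta$, $u-z$, and $\nabla f(z)+v-w$ are all $O(\sigma)$. It follows that $\nabla f(z)+v-\nabla g(z)$, which belongs to $\partial\bF(z)$, is $O(\sigma^\alpha)$. Moreover,
\[
\cF(V)-\bF(z)=D_g(z,u)-D_f(z,x)+\langle\zeta-\nabla f(x),e\rangle+\frac{1-2\nu}{2\gamma}\|e\|^2 .
\]
The first term is $O(\sigma^{1+\alpha})$ and the others are $O(\sigma^2)$.
\end{proof}

\begin{theorem}[Full sequential convergence for $\theta<\alpha$]\label{t:positive}
Suppose that Assumption~\ref{a:standing} holds with $\tau>0$, that $\bF$ has KL exponent $\theta$, and that $g$ is of class $C^{1,\alpha}$, where $0<\theta<\alpha<1$. Let $\omega$ be given by \eqref{eq:omega}. Then the following hold:
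\begin{enumerate}
\item\label{t:exponent} $\cF$ has KL exponent $\omega\in(\frac12,1)$.
\item\label{t:rates} Every sequence $(V_n)$ generated by Algorithm~\ref{algo} has finite length and converges to a point $V^*=(x^*,y^*,z^*,w^*)$ with $0\in\partial\bF(z^*)$. Moreover,
\[
\|V_n-V^*\|=O\big(n^{-\frac{1-\omega}{2\omega-1}}\big)\qquad\text{and}\qquad(\bF(z_n)-\bF(z^*))_+=O\big(n^{-\frac{1}{2\omega-1}}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:exponent}: It suffices to consider $\bar V=(\bar x,\bar y,\bar z,\bar w)$ with $0\in\partial\cF(\bar V)$. By Lemma~\ref{l:compare}, $\cF(\bar V)=\bF(\bar z)$ and $0\in\partial\bF(\bar z)$. Take $\eta\in(0,1)$ as in the KL inequality of $\bF$ at $\bar z$. Let $V$ satisfy $\|V-\bar V\|<\eta$ and $0<\cF(V)-\cF(\bar V)<\eta/2$, and put $\sigma=\dist(0,\partial\cF(V))$.

By the lemma, there is $\sigma_0\in(0,1]$, independent of $V$, such that $\sigma\leq\sigma_0$ implies $\bF(z)<\bF(\bar z)+\eta$. In that case $(\bF(z)-\bF(\bar z))_+\lesssim\sigma^{\alpha/\theta}$, and so
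\[
\cF(V)-\cF(\bar V)\lesssim\sigma^{\alpha/\theta}+\sigma^{1+\alpha}\lesssim\sigma^{1/\omega}.
\]
If $\sigma>\sigma_0$, the bound $\cF(V)-\cF(\bar V)\lesssim\sigma^{1/\omega}$ is trivial.

\ref{t:rates}: All claims but the last follow from \ref{t:exponent} and Proposition~\ref{p:known}. Since $\dist(0,\partial\cF(V_n))\to0$ and $\cF(V_n)\to\cF(V^*)=\bF(z^*)$ by \cite[Theorem~3.5]{PDAS}, we have $0\in\partial\cF(V^*)$. The KL inequality at $V^*$ and Proposition~\ref{p:known}\ref{k:error} give $C>0$ such that, for large $n$,
\[
\varphi_{n+1}^{2\omega}\leq\varphi_n^{2\omega}\leq C(\varphi_{n-1}-\varphi_{n+1}).
\]
Thus $\varphi_{2k+2}+\varphi_{2k+2}^{2\omega}/C\leq\varphi_{2k}$ for $k\geq k_0$. If $M$ is large, the numbers $B_k=Mk^{-1/(2\omega-1)}$ satisfy $B_{k+1}+B_{k+1}^{2\omega}/C\geq B_k$ and $B_{k_0}\geq\varphi_{2k_0}$. By induction, $\varphi_{2k}\leq B_k$ for $k\geq k_0$. The claim follows because $(\varphi_n)$ is nonincreasing and $\bF(z_n)-\bF(z^*)\leq\varphi_n$.
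\end{proof}

On the real line no relation between $\theta$ and $\alpha$ is needed. The counterexamples of the next section therefore have the smallest possible dimension.

\begin{proposition}[Dimension one]\label{p:one}
Suppose that Assumption~\ref{a:standing} holds with $d=1$ and $\tau>0$, and that $g$ is of class $C^{1,\alpha}$ for some $\alpha\in(0,1)$. Then $(z_n)$ converges.
\end{proposition}

\begin{proof}
Otherwise, by Proposition~\ref{p:known}\ref{k:sub}, the cluster points of $(z_n)$ form a nondegenerate interval on which $\bF=F_\infty$. Let $B$ be a nondegenerate compact interval in its interior, and put $\Delta_n=\varphi_{n-1}-\varphi_{n+1}$. For large $n$ with $z_n\in B$, Lemma~\ref{l:compare} and Proposition~\ref{p:known}\ref{k:error} give $\varphi_{n-1}\leq\varphi_n+\Delta_n\lesssim\Delta_n^{(1+\alpha)/2}$. If $\Delta_n=0$, then $z_n=z_{n-1}$. If $\Delta_n>0$, then by concavity
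\[
|z_n-z_{n-1}|\lesssim\Delta_n^{1/2}\lesssim\Delta_n\,\varphi_{n-1}^{-1/(1+\alpha)}\lesssim\varphi_{n-1}^{\alpha/(1+\alpha)}-\varphi_{n+1}^{\alpha/(1+\alpha)} .
\]
So the steps that end in $B$ have finite total length. This is impossible, since the sequence crosses $B$ infinitely often with steps tending to zero.
\end{proof}

\section{Counterexamples and lower bounds}\label{s:examples}

For $x=(X,Y)\in\R^2$ and $\theta\in(0,1)$, define
\[
Q(x)=\tfrac12(X^2+2Y^2-1),\qquad\cE=\{Q=0\},\qquad p=\frac{1}{1-\theta},\qquad\bF_\theta=\frac1p\,Q_+^{\,p}.
\]
We have $\nabla Q(x)=Ax$ with $A=\operatorname{diag}(1,2)$. The function $\bF_\theta$ is convex, differentiable, and coercive, and it is semialgebraic when $\theta$ is rational. Since $\|Ax\|\geq1$ whenever $Q(x)\geq0$, we have $\|\nabla\bF_\theta\|\geq(p\bF_\theta)^\theta$ everywhere. Hence $\bF_\theta$ has KL exponent $\theta$.

\begin{theorem}[Nonconvergence and slow convergence]\label{t:main}
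Let $\alpha\in(0,1)$, $\frac{\alpha}{1+\alpha}<\theta<1$, $\gamma>0$, $\tau>0$, and $\nu\in(0,2)$. There exist convex functions $g,h\colon\R^2\to\R$ of class $C^{1,\alpha}$ with $h-g=\bF_\theta$, a neighborhood $\mathcal P$ of $(\gamma,\tau,\nu)$, and a nonempty open set $\mathcal O\subseteq(\R^2)^3$ with the following property. For $f=0$, any parameters in $\mathcal P$, and any $(y_0,z_0,w_0)\in\mathcal O$, the sequence generated by Algorithm~\ref{algo} satisfies $Q(z_n)>0$ for all $n$, and:
\begin{enumerate}
\item\label{m:div} If $\theta\geq\alpha$, the set of cluster points of $(z_n)$ is the whole ellipse $\cE$. In particular, $\cF$ is not a KL function.
\item\label{m:slow} If $\theta<\alpha$, so that $\omega=\theta/\alpha$, then $(z_n)$ converges to a point $z^*\in\cE$, and
\[
\|z_n-z^*\|\asymp n^{-\frac{1-\omega}{2\omega-1}}\qquad\text{and}\qquad\bF_\theta(z_n)-\bF_\theta(z^*)\asymp n^{-\frac{1}{2\omega-1}} .
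\]
\end{enumerate}
\end{theorem}

If $\theta>\alpha$, a function of class $C^{1,\theta}$ is also of class $C^{1,\alpha}$. It is therefore enough to prove the theorem when
\begin{equation}\label{eq:range}
\frac{\alpha}{1+\alpha}<\theta\leq\alpha<1 .
\end{equation}
In Sections~\ref{s:reference}--\ref{s:stability} we assume \eqref{eq:range}, fix $(\gamma,\tau,\nu)$, and write $\bF=\bF_\theta$. Constants may depend on these data.

\subsection{A reference sequence}\label{s:reference}

We begin with the scales. Let
\[
a=\frac{\theta}{2\theta-\alpha},\qquad b=\frac{\alpha(1-\theta)}{2\theta-\alpha},\qquad\delta(r)=r^{-a},\qquad s(r)=r^{-b}\qquad(r\geq1).
\]
At iteration $n$, the step will have length of order $\delta(n)$, and the distance to $\cE$ will be of order $s(n)$. From \eqref{eq:range} we get $a\geq1$, $a>b>0$, and $p>1+\alpha$. Moreover,
\[
b(p-1)=a\alpha,\qquad bp=2a-1,\qquad1+\alpha b-a=(1-\alpha)(a-b)>0 .
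\]
Consequently, as $r\to+\infty$,
\begin{equation}\label{eq:scales}
s^{p-1}=\delta^\alpha,\qquad(s^p/p)'=-b\delta^2,\qquad\delta\leq1/r,\qquad\delta=o(s),\qquad s^\alpha/r=o(\delta).
\end{equation}
The last relation also gives $s/r=o(\delta)$ and $\delta^\alpha/r=o(\delta)$.

Next, we need a convex function whose Hessian maps each positively oriented tangent of $\cE$ to a vector pointing strictly inward. Take
\[
P(X,Y)=17XY-7X^3Y-10XY^3+K(X^2+Y^2),
\]
with $K$ so large that $\nabla^2P\succeq I$ on the disc of radius $2$ about the origin. We have $P_{YY}-P_{XX}=-18XY$, and on $\cE$ we have $P_{XY}=17-21X^2-30Y^2=4(Y^2-X^2)$. Hence, for $x=(X,Y)\in\cE$,
\begin{equation}\label{eq:twist}
\big\langle Ax,\nabla^2P(x)(-2Y,X)\big\rangle=2XY(P_{YY}-P_{XX})+(X^2-4Y^2)P_{XY}=-4(X^2+2Y^2)^2=-4 .
\end{equation}

Let $c\colon\R\to\cE$ be a smooth periodic counterclockwise parametrization, with its speed normalized so that
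\begin{equation}\label{eq:speed}
\frac{1}{\gamma\nu}\|c'\|^2+\langle\nabla^2P(c)c',c'\rangle+\tau\|\nabla^2P(c)c'\|^2=b .
\end{equation}
Let $t(r)=\log r$ if $a=1$, and $t(r)=-r^{1-a}/(a-1)$ if $a>1$, so that $t'=\delta$. Put
\[
T(r)=c'(t(r)),\qquad G(r)=\nabla^2P(c(t(r))),\qquad g_0=P+\frac{1}{1+\alpha}Q_+^{1+\alpha},
\]
and define
\begin{equation}\label{eq:curves}
\begin{aligned}
u(r)&=\sqrt{1+2s(r)}\;c(t(r)), & w(r)&=\nabla g_0(u(r)),\\
z(r)&=u(r+1)+\tau\big(w(r+1)-w(r)\big),\qquad & k(r)&=z(r)-u(r),\qquad\xi(r)=\nabla\bF(z(r)).
\end{aligned}
\end{equation}
Note that $Q(u)=s$, $\|u\|<2$, and $w=\nabla P(u)+s^\alpha Au$. Until the end of the proof of Theorem~\ref{t:main}, a subscript $n$ on any of these functions of $r$ denotes its value at $r=n$. Finally, set $e_1=0$ and
\begin{equation}\label{eq:e}
e_{n+1}=(1-\nu)e_n+z_{n+1}-z_n,\qquad y_n=z_{n+1}-e_{n+1},\qquad v_n=w_n-\xi_n-\frac{e_n}{\gamma}.
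\end{equation}
Then $y_{n+1}=y_n+\nu(z_{n+1}-y_n)$. These definitions make $(y_n,z_n,w_n)$ a BDR sequence for $f=0$ and $h=g+\bF$ as soon as $g$ is convex with $\nabla g(u_n)=w_n$ and $\nabla g(z_n)=v_n$.

\begin{lemma}\label{l:estimates}
As $r\to+\infty$ and $n\to+\infty$, the following hold:
\begin{enumerate}
\item\label{e:der} $u'=\delta T+o(\delta)$, $z'=\delta T+o(\delta)$, $w'=\delta GT+o(\delta)$, and $k=\delta(T+\tau GT)+o(\delta)$. Each of $u''$, $w''$, $z''$, and $k'$ is $O(\delta/r)$.
\item\label{e:lag} $s-Q(z)\asymp\delta$, $\ \bF(u)-\bF(z)\asymp\delta^{1+\alpha}$, and $D_\bF(u,z)=o(\delta^{1+\alpha})$.
\item\label{e:xi} $\xi=O(\delta^\alpha)$ and $\xi'=o(\delta)$.
\item\label{e:e} $e_n=\delta_nT_n/\nu+o(\delta_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{e:der}: Differentiation gives
\[
u'=\sqrt{1+2s}\,\delta T+O(s/r),\qquad w'=(\nabla^2P(u)+s^\alpha A)u'+O(s^\alpha/r),
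\]
and both $u''$ and $w''$ are $O(\delta^2+\delta/r+s^\alpha/r^2)$. The claims on $u$ and $w$ now follow from \eqref{eq:scales}. Those on $k$ and $z$ follow from $k(r)=\int_r^{r+1}(u'+\tau w')$ and $z=u+k$.

\ref{e:lag}: We have
\begin{equation}\label{eq:Qz}
Q(z)=s+\langle Au,k\rangle+\tfrac12\langle Ak,k\rangle .
\end{equation}
The vector $T$ is orthogonal to $Ac(t)$, so $Q(z)-s=\tau\delta\langle Ac(t),GT\rangle+o(\delta)$. At the point $c(t)=(X,Y)$, the vector $T$ is a multiple of $(-2Y,X)$ with a factor between two positive constants. By \eqref{eq:twist}, $s-Q(z)\asymp\delta$.

Since $\delta=o(s)$, we have $Q=s(1+o(1))$ on the segment $[u,z]$. Hence $\bF(u)-\bF(z)\asymp s^{p-1}\delta=\delta^{1+\alpha}$. On the same segment $\nabla^2\bF=O(s^{p-2})$, which gives $D_\bF(u,z)=O(s^{p-2}\delta^2)=O(\delta^{1+\alpha}\delta/s)=o(\delta^{1+\alpha})$.

\ref{e:xi}: For large $r$, $\xi=Q(z)^{p-1}Az=O(\delta^\alpha)$. Differentiating \eqref{eq:Qz} gives $(Q\circ z)'=s'+O(\delta/r)=O(s/r)$. Therefore $\xi'=O(s^{p-1}/r+s^{p-1}\delta)=O(\delta^\alpha/r)=o(\delta)$.

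\ref{e:e}: Put $\tilde e_n=e_n/\delta_n-T_n/\nu$. By \ref{e:der} and $T_{n+1}-T_n\to0$, the recursion \eqref{eq:e} becomes
\[
\tilde e_{n+1}=(1-\nu)\frac{\delta_n}{\delta_{n+1}}\tilde e_n+o(1).
\]
As $|1-\nu|<1$ and $\delta_n/\delta_{n+1}\to1$, we conclude that $\tilde e_n\to0$.
\end{proof}

\subsection{Construction of the decomposition}\label{s:decomposition}

By Lemma~\ref{l:estimates}\ref{e:lag}, we can fix $\mu>0$ such that $\bF(u)-\bF(z)\geq2\mu\delta^{1+\alpha}$ for large $r$. Define
\[
\varepsilon(r)=\bF(u(r))-\mu\delta(r)^{1+\alpha}=\frac{s(r)^p}{p}-\mu\delta(r)^{1+\alpha}.
\]
By \eqref{eq:scales},
\begin{equation}\label{eq:eps}
\varepsilon=O(s^p),\qquad\varepsilon'=-b\delta^2+o(\delta^2),\qquad\varepsilon''=O(\delta^2/r).
\end{equation}
The function $g$ will interpolate the two families of jets
\[
U_n=\big(u_n,\ w_n,\ g_0(u_n)\big),\qquad Z_n=\big(z_n,\ v_n,\ g_0(u_n)+\langle w_n,k_n\rangle+\varepsilon_n-\bF(z_n)\big),
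\]
where both $U_n$ and $Z_n$ carry the weight $\delta_n$.

\begin{lemma}\label{l:jets}
There is $N_0$ such that the family of jets $U_n$, $Z_n$ with $n\geq N_0$ is bounded and satisfies \eqref{eq:interp} for some $\kappa>0$.
\end{lemma}

\begin{proof}
Boundedness is clear. Consider two distinct members of the family, with indices $m$ and $n$, and let $l=\min\{m,n\}$. All estimates below are uniform in the pair, and $o(\cdot)$ refers to $l\to+\infty$. We will find uniformly bounded numbers $R,S\geq0$ such that, for large $l$,
\begin{equation}\label{eq:RS}
\begin{gathered}
\text{the gap is}\ \gtrsim R^2+S^{1+\alpha},\\
\text{the points differ by } O(R+S),\qquad\text{the slopes differ by } O(R+S^\alpha),\\
\text{and either}\quad\delta_l\lesssim S,\quad\text{or}\quad S=0\ \text{ and }\ \delta_l\lesssim R .
\end{gathered}
\end{equation}
This implies \eqref{eq:interp}. Indeed, $q>2$ and $\alpha q=1+\alpha$ give $(R+S^\alpha)^q\lesssim R^2+S^{1+\alpha}$, and either alternative in the last line gives $\delta_l(\delta_l+R+S+S^\alpha)\lesssim R^2+S^{1+\alpha}$.

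We first compute the gaps. For equal indices, Lemma~\ref{l:estimates} yields
\begin{equation}\label{eq:diag}
\begin{aligned}
E(Z_n,U_n)&=\varepsilon_n-\bF(z_n)\geq\mu\delta_n^{1+\alpha},\\
E(U_n,Z_n)&=\mu\delta_n^{1+\alpha}-D_\bF(u_n,z_n)-\tfrac1\gamma\langle e_n,k_n\rangle=(\mu+o(1))\delta_n^{1+\alpha}.
\end{aligned}
\end{equation}
For jets of the same family, the definitions give
\begin{align}
E(U_m,U_n)&=D_{g_0}(u_m,u_n)\geq\tfrac12\|u_m-u_n\|^2,\label{eq:UU}\\
E(Z_m,Z_n)&=D_{g_0}(u_m,u_n)-D_\bF(z_m,z_n)+\Lambda_{mn},\label{eq:ZZ}
\end{align}
where
\[
\Lambda_{mn}=\langle w_m-w_n,k_m\rangle+\tfrac1\gamma\langle e_n,z_m-z_n\rangle+\varepsilon_m-\varepsilon_n .
\]
For mixed pairs, \eqref{eq:three} gives
\begin{equation}\label{eq:mixed}
\begin{aligned}
E(Z_m,U_n)&=E(Z_m,U_m)+E(U_m,U_n)+\langle w_m-w_n,k_m\rangle,\\
E(U_m,Z_n)&=E(U_m,Z_m)+E(Z_m,Z_n)-\langle v_m-v_n,k_m\rangle .
\end{aligned}
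\end{equation}
Fix $\eta\in(0,1)$ smaller than half of the least period of $c$. Then $\|c(t)-c(\tilde t)\|\asymp|t-\tilde t|$ whenever $|t-\tilde t|\leq\eta$.

\smallskip
\emph{Case 1: $m=n$.} The pair consists of $U_n$ and $Z_n$. Their points differ by $O(\delta_n)$ and their slopes by $O(\delta_n^\alpha)$. By \eqref{eq:diag}, property \eqref{eq:RS} holds with $R=0$ and $S=\delta_n$.

\smallskip
\emph{Case 2: $0<|m-n|\leq\eta l$.} Put $j=m-n$ and $R=|j|\delta_n\leq1$. For $r$ between $m$ and $n$ we have $r\asymp n$ and $\delta(r)\asymp\delta_n$. Also $|t_m-t_n|\leq|j|/l\leq\eta$, $|t_m-t_n|\asymp R$, and $s_m-s_n=o(R)$. Together with Lemma~\ref{l:estimates}, this gives
\[
\|u_m-u_n\|\asymp R,\qquad k_m-k_n=o(R),\qquad\xi_m-\xi_n=o(R).
\]
Each of $z_m-z_n$, $w_m-w_n$, and $v_m-v_n$ is $O(R)$, where for the last one we use $e_m,e_n=O(\delta_n)$ and $\delta_n\leq R$. By convexity,
\[
0\leq D_\bF(z_m,z_n)\leq\langle\xi_m-\xi_n,z_m-z_n\rangle=o(R^2).
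\]
Taylor's formula at $r=n$, Lemma~\ref{l:estimates}\ref{e:der}, \eqref{eq:eps}, and $|j|\leq j^2$ give
\[
w_m-w_n=j\delta_nG_nT_n+o(j^2\delta_n),\qquad z_m-z_n=j\delta_nT_n+o(j^2\delta_n),\qquad\varepsilon_m-\varepsilon_n=-bj\delta_n^2+o(R^2).
\]
Replacing $k_m$ by $k_n$ changes $\Lambda_{mn}$ by $o(R^2)$. Inserting the expansions of $k_n$ and $e_n$, we obtain
\[
\Lambda_{mn}=j\delta_n^2\Big(\langle G_nT_n,T_n\rangle+\tau\|G_nT_n\|^2+\frac{1}{\gamma\nu}\|T_n\|^2-b\Big)+o(R^2)=o(R^2),
\]
because the bracket vanishes by \eqref{eq:speed}. Hence the gaps \eqref{eq:UU} and \eqref{eq:ZZ} are $\gtrsim R^2$, and \eqref{eq:RS} holds with $S=0$ for jets of the same family.

For mixed pairs take $S=\delta_n$. The inner products in \eqref{eq:mixed} are $O(RS)$, and
\[
RS\leq S^{(1-\alpha)/2}(R^2+S^{1+\alpha})=o(R^2+S^{1+\alpha}).
\]
By \eqref{eq:diag}, both mixed gaps are $\gtrsim R^2+S^{1+\alpha}$. The bounds on points and slopes follow from Case~1 and the triangle inequality.

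\smallskip
\emph{Case 3: $|m-n|>\eta l$.} Put $R=\|u_m-u_n\|$ and $S=s_l$. Then $\delta_m,\delta_n=o(S)$. For every choice of families, the points differ by $O(R+S)$ and the slopes by $O(R+S^\alpha)$.

The convexity of $Q$ gives $\langle Au_n,u_m-u_n\rangle\leq s_m-s_n$, and so
\[
D_{g_0}(u_m,u_n)\geq\frac12R^2+\Big(\frac{s_m^{1+\alpha}-s_n^{1+\alpha}}{1+\alpha}-s_n^\alpha(s_m-s_n)\Big).
\]
As a function of $(s_m,s_n)\in[0,+\infty)^2$, the bracket is continuous, homogeneous of degree $1+\alpha$, and positive off the diagonal. The larger of $s_m,s_n$ is $S$, and the smaller is at most $(1+\eta)^{-b}S$. By compactness, $D_{g_0}(u_m,u_n)\gtrsim R^2+S^{1+\alpha}$.

It remains to bound the other terms of \eqref{eq:ZZ} and \eqref{eq:mixed}. The gaps \eqref{eq:diag} are positive. The inner products in $\Lambda_{mn}$ and in \eqref{eq:mixed} are $o\big(S(R+S^\alpha)\big)$, and $\varepsilon_m-\varepsilon_n=O(S^p)$. Since $Q$ is quadratic,
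\begin{align*}
D_\bF(z_m,z_n)&=\bF(z_m)-\bF(z_n)-Q(z_n)^{p-1}\Big(Q(z_m)-Q(z_n)-\tfrac12\langle A(z_m-z_n),z_m-z_n\rangle\Big)\\
&=O\big(S^p+S^{p-1}(R+S)^2\big).
\end{align*}
As $p>1+\alpha$, all these error terms are $o(R^2+S^{1+\alpha})$. This proves \eqref{eq:RS}.
\end{proof}

We apply Proposition~\ref{p:interp} to this family, with label $1$ for the jets $U_n$ and label $0$ for the jets $Z_n$. Let $g$ and $\lambda$ be the resulting function and constant, and set
\[
h=g+\bF .
\]
Both $g$ and $h$ are convex and, since $p-1>\alpha$, both are of class $C^{1,\alpha}$. For $n\geq N_0$ we have
\begin{align}
&\nabla g(x)=w_n\quad\text{whenever }\|x-u_n\|\leq\lambda\delta_n,\label{eq:gflat}\\
&\nabla h(z_n)=w_n-\frac{e_n}{\gamma},\qquad D_h(x,z_n)\geq\lambda\delta_n\big(\|x-z_n\|-\delta_n^{1/\alpha}\big)\quad\text{for all }x\in\R^2,\label{eq:hsharp}
\end{align}
where the last inequality uses $D_h=D_g+D_\bF\geq D_g$.

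\subsection{Stability of the reference sequence}\label{s:stability}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $\beta=\frac{\lambda}{4}\min\{\gamma,1/\tau\}$. Consider parameters $(\hat\gamma,\hat\tau,\hat\nu)$ at distance at most $\varrho$ from $(\gamma,\tau,\nu)$. Let $(\hat y_n,\hat z_n,\hat w_n)_{n\geq N}$ be a BDR sequence for these parameters and $f=0$, numbered so that its initial point has index $N\geq N_0$. We claim that, if $\varrho>0$ is small enough and $N$ is large enough, then the inequalities
\begin{equation}\label{eq:tube}
\|\hat y_n-y_n\|\leq\beta\delta_n,\qquad\|\hat z_n-z_n\|\leq2\delta_n^{1/\alpha},\qquad\|\hat w_n-w_n\|\leq\beta\delta_n
\end{equation}
pass from $n$ to $n+1$ for every $n\geq N$. We use $\delta_n^{1/\alpha}=o(\delta_n)$ and $\delta_n/\delta_{n+1}\to1$, and that $w_{n+1}-w_n$ and $e_{n+1}$ are $O(\delta_{n+1})$. The error terms below are uniform over all points satisfying \eqref{eq:tube}.

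For the $w$-update, let $\hat u=\hat z_n-\hat\tau(w_{n+1}-\hat w_n)$. By \eqref{eq:curves}, $u_{n+1}=z_n-\tau(w_{n+1}-w_n)$, so
\[
\|\hat u-u_{n+1}\|\leq\big(\tau\beta+O(\varrho)+o(1)\big)\delta_{n+1}\leq\lambda\delta_{n+1}.
\]
Hence $\nabla g(\hat u)=w_{n+1}$ by \eqref{eq:gflat}. Thus $w_{n+1}$ solves equation \eqref{eq:wstep} for the perturbed sequence, and $\hat w_{n+1}=w_{n+1}$.

Next, $\hat z_{n+1}$ minimizes $H=h-\langle w_{n+1},\cdot\rangle+\frac{1}{2\hat\gamma}\|\cdot-\hat y_n\|^2$. By \eqref{eq:e} and \eqref{eq:hsharp},
\[
\|\nabla H(z_{n+1})\|=\Big\|\Big(\frac1{\hat\gamma}-\frac1\gamma\Big)e_{n+1}+\frac{y_n-\hat y_n}{\hat\gamma}\Big\|\leq\Big(\frac\beta\gamma+O(\varrho)+o(1)\Big)\delta_{n+1}\leq\frac\lambda2\delta_{n+1}.
\]
Since $D_H\geq D_h$, it follows from \eqref{eq:hsharp} that
\[
0\geq H(\hat z_{n+1})-H(z_{n+1})\geq\lambda\delta_{n+1}\Big(\frac12\|\hat z_{n+1}-z_{n+1}\|-\delta_{n+1}^{1/\alpha}\Big).
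\]
This is the required bound for $\hat z_{n+1}$.

Finally,
\[
\hat y_{n+1}-y_{n+1}=(1-\hat\nu)(\hat y_n-y_n)+\hat\nu(\hat z_{n+1}-z_{n+1})+(\hat\nu-\nu)e_{n+1}.
\]
The norm of this vector is at most $\big(|1-\nu|\beta+O(\varrho)+o(1)\big)\delta_{n+1}\leq\beta\delta_{n+1}$, because $|1-\nu|<1$. The claim is proved.

Let $\mathcal P$ be the ball of radius $\varrho$ about $(\gamma,\tau,\nu)$, and let $\mathcal O$ be the set of points that satisfy \eqref{eq:tube} strictly at $n=N$. Every sequence started in $\mathcal O$ with parameters in $\mathcal P$ satisfies $\hat z_n=u_n+O(\delta_n)$. Since $\delta=o(s)$,
\begin{equation}\label{eq:asymptotics}
\hat z_n=c(t_n)+O(s_n),\qquad Q(\hat z_n)=s_n(1+o(1)),\qquad\bF(\hat z_n)\asymp n^{-bp}.
\end{equation}
In particular, $Q(\hat z_n)>0$ for all $n\geq N$ if $N$ was chosen large enough. The shift of the index by $N$ affects none of the conclusions.

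\ref{m:div}: If $\theta=\alpha$, then $a=1$ and $t_n=\log n$. So $t_n\to+\infty$ and $t_{n+1}-t_n\to0$. By \eqref{eq:asymptotics} and the periodicity of $c$, the set of cluster points of $(\hat z_n)$ is $\cE$. By Proposition~\ref{p:known}\ref{k:full}, $\cF$ is not a KL function.

\ref{m:slow}: If $\theta<\alpha$, then $a>1$ and $t_n\to0$. With $z^*=c(0)$ we have $\|c(t_n)-z^*\|\asymp n^{1-a}$ for large $n$, while $s_n=o(n\delta_n)=o(n^{1-a})$. Hence $\|\hat z_n-z^*\|\asymp n^{1-a}$. It remains to note that
\[
a-1=\frac{\alpha-\theta}{2\theta-\alpha}=\frac{1-\omega}{2\omega-1}\qquad\text{and}\qquad bp=\frac{\alpha}{2\theta-\alpha}=\frac{1}{2\omega-1}.\qedhere
\]
\end{proof}

\subsection{Optimality of the exponent and further consequences}

For the remaining values of $\theta$, a scalar example is enough.

\begin{proposition}[Optimality of $\omega$]\label{p:small}
Let $0<\theta<\alpha<1$, $\gamma>0$, $\tau>0$, and $\nu\in(0,2)$. There exist a problem satisfying the assumptions of Theorem~\ref{t:positive}, with $f=0$ and with $\bF$ and $h$ convex, and a BDR sequence for which $\|V_n-V^*\|\asymp n^{-\frac{1-\omega}{2\omega-1}}$. For this problem, $\cF$ has no KL exponent smaller than $\omega$.
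\end{proposition}

\begin{proof}
If $\theta>\alpha/(1+\alpha)$, the rate follows from Theorems~\ref{t:positive} and~\ref{t:main}. Suppose now that $\theta\leq\alpha/(1+\alpha)$, so that $\omega=1/(1+\alpha)$ and $\frac{1-\omega}{2\omega-1}=\frac{\alpha}{1-\alpha}$. On $\R$, take $g(x)=|x|^{1+\alpha}/(1+\alpha)$ and $h=g+|\cdot|$. Then $\bF=|\cdot|$ has every KL exponent. Start from $y_0=z_0=0$ and $w_0\in(0,1)$. Since $\partial h(0)=[-1,1]$, induction shows that $x_n=y_n=z_n=0$ for $n\geq1$ and that
\[
0<w_{n+1}<w_n=w_{n+1}+\frac1\tau w_{n+1}^{1/\alpha}.
\]
Thus $w_n\to0$ and $w_{n+1}^{1-1/\alpha}-w_n^{1-1/\alpha}\to(1/\alpha-1)/\tau$. Hence $w_n\asymp n^{-\alpha/(1-\alpha)}$.

In both cases, if $\cF$ had a KL exponent smaller than $\omega$, it would have one in $(\frac12,\omega)$. Proposition~\ref{p:known}\ref{k:full} would then give a strictly faster rate.
\end{proof}

\begin{remark}\label{r:consequences}
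We record some consequences of Theorem~\ref{t:main}\ref{m:div}.
\begin{enumerate}
\item \emph{Semialgebraic and polynomial objectives.} For $\theta=\alpha=\frac12$, the objective is $\frac18(X^2+2Y^2-1)_+^2$. It is convex, coercive, and semialgebraic, and it has KL exponent $\frac12$. Replacing $h$ by $\tilde h=g+\frac12Q^2$ changes none of the sequences in the theorem, because $\tilde h\geq h$ with equality at the unique minimizer of each $z$-subproblem. So the BDR also fails for the polynomial objective $\frac18(X^2+2Y^2-1)^2$. The function $\tilde h$ need not be convex, which Assumption~\ref{a:standing} allows.

\item \emph{The dual proximal term causes the failure.} Run Algorithm~\ref{algo} on the same $g$ and $h$ with $\nu=1$, $\tau=0$, and any $\gamma>0$. Then $(z_n)$ converges from every initial point, by the classical argument for Bregman proximal methods \cite{CZ92,CT93}. Indeed, with $\phi=g+\frac{1}{2\gamma}\|\cdot\|^2$, the iteration reads $\nabla\phi(z_n)-\nabla\phi(z_{n+1})=\nabla\bF(z_{n+1})$ for $n\geq1$. By Proposition~\ref{p:known}\ref{k:sub}, there is a cluster point $\bar z$, and it minimizes $\bF$. By \eqref{eq:three},
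\[
D_\phi(\bar z,z_n)-D_\phi(\bar z,z_{n+1})=D_\phi(z_{n+1},z_n)+\langle\nabla\bF(z_{n+1}),z_{n+1}-\bar z\rangle\geq0 .
\]
So $D_\phi(\bar z,z_n)$ is nonincreasing and tends to zero along a subsequence. Since $\phi$ is strongly convex, $z_n\to\bar z$. By Remark~\ref{r:algo}, the case $\nu=1$ of the theorem therefore gives problems on which the proximal DC algorithm always converges, while the double-proximal algorithm of \cite{BB19} does not.

\item \emph{One problem for many parameters.} A compact subset of $(0,+\infty)^2\times(0,2)$ is covered by finitely many of the neighborhoods $\mathcal P$. The BDR acts blockwise on the separable sum of the corresponding planar problems. On this single problem, it fails to converge for every parameter triple in the compact set, each time from an open set of initial points.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{s:conclusion}

We have shown that the KL hypothesis in the convergence theorem of \cite{PDAS} is a condition on the decomposition. It cannot be replaced by semialgebraicity of the objective, even if the objective is convex and all data are differentiable. The theorems of \cite{BB19,PDAS} are not contradicted: in our examples the objective values converge and every cluster point is a minimizer, but the individual DC components are not semialgebraic. For a concave part of class $C^{1,\alpha}$, a KL exponent $\theta$ of the objective suffices exactly when $\theta<\alpha$, and the optimal exponent of the Lyapunov function is then $\max\{\theta/\alpha,1/(1+\alpha)\}$. Our decompositions are built for a given compact range of constant parameters. We do not know whether a vanishing or adaptive dual weight restores convergence.

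\end{document}
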